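# An Exponential Separation between Standard and Theft Nesting when Learning from Sales Data on a Single Flight Leg

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn nested booking limits for $c$ seats and $n$ fare classes from the sales on $T$ successive flights, when rejected requests are never observed. Each request is for one seat in a given fare class, and fares are at most one. Otherwise, demand is arbitrary: the classes may be dependent, may arrive in any order and may change from flight to flight. Booking limits are enforced in practice by standard nesting or by theft nesting, and the two rules coincide when cheaper classes arrive first. We show that they differ exponentially in the amount of sales data that they need. For standard nesting, we give a method whose regret against the best fixed limits is $O(c\sqrt{nT}\log^2 (nT))$. Among methods that use nested limits, this is optimal up to the logarithms when $n\ge 24$ and $T\ge n^9$. For theft nesting and $c\ge n^2/4$, every method loses $\Omega(c/n^{5/2})$ per flight on some instance for exponentially many flights in $n$. The running time of our method is exponential in $n$. We show that no polynomial time method that uses nested limits has a comparable guarantee unless $\mathrm{NP}=\mathrm{RP}$.

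## 1 Introduction

An airline that sells the seats on a flight leg to several fare classes usually controls the sales with nested booking limits or, equivalently, protection levels. Good limits depend on the demand, but the airline records only the sales, and the sales are censored by the limits that were in force. Starting with van Ryzin and McGill (2000), a line of work has asked whether the limits can be learned directly from these records. Kunnumkal and Topaloglu (2009) treat integer demands. Their stochastic approximation method converges to the optimal protection levels if the airline sees whether any customer was turned away. With sales alone, their guarantee is that the iterates end up within $n$ seats of the optimal levels. Huh and Rusmevichientong (2014) and Agarwal, Ghuge, Nagarajan and Zhuo (2024) obtain rates of convergence.

All of these results assume that the demands from the fare classes are independent and arrive one class at a time. These assumptions lead to a dynamic program with concave value functions. As Kunnumkal and Topaloglu (2009) point out, the expected revenue is not concave in the protection levels, and it is the dynamic program that supplies useful step directions. Real demands are correlated and overlap in time, so this dynamic program is not available. In this paper, we determine what can still be learned from sales.

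The answer depends on how the limits are enforced. Let $b_1\le\dots\le b_n=c$ be the limits, with class 1 the cheapest. Under *standard nesting*, $b_j$ caps the sales to classes $1,\dots,j$. Under *theft nesting*, class $j$ closes when the total sales reach $b_j$, that is, when only $c-b_j$ seats remain. To illustrate, suppose that $c=2$ and $b_1=1$, and that a class 2 request is followed by a class 1 request. Standard nesting accepts both, whereas theft nesting rejects the second. The rules agree when cheaper classes arrive first, so the classical model does not distinguish them; see Talluri and van Ryzin (2004).

We make the following contributions.

1) For standard nesting, we give a method that uses only integer limits and only the list of sales. Its regret against the best fixed limits is $O(c\sqrt{nT}\log^2 (nT))$ for every sequence of demands (Proposition 6).

2) For theft nesting, we show that no regret bound of the form $\mathrm{poly}(n,c)\,T^{1-\eta}$ with $\eta>0$ is possible (Proposition 7). This holds even if the flights are independent and identically distributed, the airline may revise its controls during a flight, and it sees whether it turned anyone away. Such a bound does hold with uncensored demands, so the obstacle is the censoring.

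3) We show that the first result cannot be improved much by methods that use nested limits, even when cheaper classes arrive first. The regret is $\Omega(c\sqrt{nT})$ for every $c$ when $n\ge24$ and $T\ge n^9$ (Proposition 8). Furthermore, finding the best limits for a given list of demand paths is strongly NP-hard (Proposition 9).

The idea behind the first result is that standard nesting splits the seats into $n$ buckets. The revenue of a bucket depends only on requests that are certain to be accepted while that bucket has seats. Therefore, one set of limits reveals the revenue of a bucket under every other set of limits, up to the time at which its own bucket runs out.

Section 2 discusses further literature and Section 3 states the model. Section 4 develops the method and Section 5 bounds its regret. Section 6 treats theft nesting. Section 7 gives the two limitations for standard nesting.

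## 2 Review of Other Related Literature

Brumelle and McGill (1993) show that nested limits are optimal when the demands are independent and cheaper classes arrive first. For this model, Agarwal et al. (2024) obtain regret $O(nc^{5/2}\sqrt{T\log(cT)})$ from censored sales in polynomial time. Brumelle, McGill, Oum, Sawaki and Tretheway (1990) allow dependence between two classes with a known distribution. Ball and Queyranne (2009) and Lan, Gao, Ball and Karaesmen (2008) allow arbitrary request sequences, but they study a single flight and do not learn. Bertsimas and de Boer (2005), van Ryzin and Vulcano (2008) and Topaloglu (2008) tune booking limits or bid prices by simulation under general demand. These methods need complete request sequences and their guarantees are local.

The two-class problem is related to the newsvendor problem. Besbes and Muharremoglu (2013) quantify the cost of censoring for the newsvendor with discrete demand. Lugosi, Markakis and Neu (2024) obtain regret of order $\sqrt T$, up to logarithms, for arbitrary censored demand. Their result is the closest in spirit to Proposition 6, but it concerns one decision variable and a convex cost.

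Several of our tools are borrowed. Dividing an observation by the probability of making it follows Auer, Cesa-Bianchi, Freund and Schapire (2002) and Mannor and Shamir (2011). Comparing actions at a sequence of scales under partial feedback follows Cesa-Bianchi, Gaillard, Gentile and Gerchinovitz (2017), and we use a nested entropy as in Martin, Mertikopoulos, Rahier and Zenati (2022). Hiding a parity from a learner who sees only some coordinates is a familiar device; see Ben-David and Dichterman (1998). The proof of Proposition 8 perturbs a flat revenue curve as in Kleinberg and Leighton (2003). The proof of Proposition 9 adapts the covering reductions for learning conjunctions; see Kearns, Schapire and Sellie (1994).

## 3 Problem Formulation

There are $c$ seats and $n\ge2$ fare classes with known fares $0\le r_1\le\dots\le r_n\le1$. A *demand path* $\omega$ is a finite sequence of classes, which lists the requests for one flight in their order of arrival. Each request is for one seat. Rejected customers leave and there are no cancellations. We say that $\omega$ is *ordered* if it is nondecreasing, in which case it is described by the class demands $D_1,\dots,D_n$.

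The set of booking limits is
$$\mathcal B=\{b\in\mathbb Z^{n+1}:0=b_0\le b_1\le\dots\le b_n=c\}.$$
We call limit $i$ *tight* if the sales to classes $1,\dots,i$ equal $b_i$. In particular, limit 0 is always tight. Standard nesting accepts a class $j$ request if and only if none of the limits $j,\dots,n$ is tight, so a tight limit stays tight. Theft nesting accepts the request if and only if the total sales are less than $b_j$. We use $R(b,\omega)$ and $\tilde R(b,\omega)$ to denote the revenues under standard and theft nesting, respectively.

On flight $k=1,\dots,T$, the airline picks $B^k\in\mathcal B$, possibly at random, and applies standard nesting to a demand path $\omega^k$. It then sees only the *sales record*, which is the subsequence of accepted requests. The path $\omega^k$ may depend on earlier flights in any way, but it is conditionally independent of $B^k$ given those flights. The regret is
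$$\max_{b\in\mathcal B}\ \mathbb E\Big\{\sum_{k=1}^T\big[R(b,\omega^k)-R(B^k,\omega^k)\big]\Big\}.\tag{1}$$
In the classical model, the best $b$ is an optimal policy. In general, it is only the best fixed set of limits.

We write $\|\cdot\|$ for the maximum norm, $\mathbf 1(\cdot)$ for the indicator function and $[x]^+$ for $\max\{x,0\}$.

## 4 Stochastic Approximation Method

Our method keeps a probability distribution over the booking limits and moves it along a direction estimated from the sales record. We begin with what this record reveals.

### 4.1 Splitting the Seats into Buckets

Given $b$, we put $u_i(b)=b_i-b_{i-1}$ seats into bucket $i$. The *bucket rule* serves a class $j$ request from the nonempty bucket with the largest index among $1,\dots,j$. It rejects the request if these buckets are all empty.

**Lemma 1** *The bucket rule and standard nesting accept the same requests.*

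**Proof** By induction over the requests, it is enough to show that, under the bucket rule, buckets $1,\dots,j$ are empty if and only if some limit $i\ge j$ is tight. Classes $1,\dots,i$ use only buckets $1,\dots,i$, which hold $b_i$ seats. Hence, these buckets are empty if limit $i$ is tight.

Conversely, suppose that buckets $1,\dots,j$ are empty, and let $i\ge j$ be the largest index such that buckets $1,\dots,i$ are empty. If $i<n$, then bucket $i+1$ has never been empty, so no class above $i$ has used buckets $1,\dots,i$. If $i=n$, then there is no such class. In either case, limit $i$ is tight. □

Fix $\omega$. Let $\omega_i$ be the subsequence of requests for classes $i,\dots,n$ and let $\tau_i$ be its length. For $t=0,\dots,\tau_i$, we define the following.

- $\Phi_i(b,t)$ is the revenue that bucket $i$ collects from the first $t$ requests in $\omega_i$.
- $\mathcal A_i(t)$ is the set of $b\in\mathcal B$ whose bucket $i$ is nonempty after these requests.

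Requests outside $\omega_i$ never touch buckets $i,\dots,n$, and the contents of lower buckets do not affect which requests these buckets serve. Therefore, $\Phi_i(\cdot,t)$ and $\mathcal A_i(t)$ are determined by the first $t$ requests in $\omega_i$. The sets $\mathcal A_i(t)$ shrink as $t$ grows, and $\Phi_i(b,\cdot)$ is constant from $t$ on if $b\notin\mathcal A_i(t)$. By Lemma 1,
$$R(b,\omega)=\sum_{i=1}^n\Phi_i(b,\tau_i).\tag{2}$$

The following lemma plays the role that Proposition 6 of Kunnumkal and Topaloglu (2009) plays for their step directions.

**Lemma 2** *Suppose that the airline uses $B$. For each $i$, the sales record determines the set of $t\in\{1,\dots,\tau_i\}$ with $B\in\mathcal A_i(t-1)$. It also determines $\Phi_i(\cdot,t)$ and $\mathcal A_i(t)$ for every such $t$.*

**Proof** Rejected requests do not change the buckets, so we can recover the history of the buckets by applying the bucket rule to the record. List the sales to classes $i,\dots,n$ just before which bucket $i$ was nonempty. No request in $\omega_i$ is rejected while bucket $i$ is nonempty. Hence, this list is exactly the initial segment of $\omega_i$ formed by the positions $t$ with $B\in\mathcal A_i(t-1)$. □

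One consequence is that $n$ simple experiments identify the whole revenue function, without any estimate of the lost demand.

**Corollary 3** *Let $\pi_i$ be the policy that closes classes $1,\dots,i-1$ and accepts all other requests until the flight is full. For any random $\omega$, the $n$ separate distributions of the sales records under $\pi_1,\dots,\pi_n$ determine $\mathbb E\{R(b,\omega)\}$ for every $b\in\mathcal B$.*

**Proof** The record of $\pi_i$ consists of the first $\min\{c,\tau_i\}$ requests in $\omega_i$. Under any $b$, bucket $i$ is empty after $c$ requests in $\omega_i$, since otherwise $c$ seats would have been sold with one still left. Thus, this record determines the $i$th term in (2). □

### 4.2 Comparing Two Sets of Booking Limits

Suppose that $B$ is drawn from a distribution $p$ on $\mathcal B$, and let $q_i(t)=p(\mathcal A_i(t))$. Fix $\delta>0$ and $\gamma\in(0,1]$. For $b,b'\in\mathcal B$ with $\|b-b'\|\le\delta$, we let $a_i=\min\{8\delta,\max\{u_i(b),u_i(b')\}\}$ and
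$$d_i(t)=\begin{cases}a_i&\text{if }q_i(t)<\gamma\text{ and }\{b,b'\}\cap\mathcal A_i(t)\ne\emptyset\\ \Phi_i(b,t)-\Phi_i(b',t)&\text{otherwise.}\end{cases}$$
The first case substitutes an optimistic value when the next request is too unlikely to be seen. We estimate $R(b,\omega)-R(b',\omega)$ by $X(b,b')=\sum_{i=1}^nX_i$, where
$$X_i=d_i(0)+\sum_{t=1}^{\tau_i}\mathbf 1\big(B\in\mathcal A_i(t-1),\ q_i(t-1)\ge\gamma\big)\,\frac{d_i(t)-d_i(t-1)}{q_i(t-1)}.\tag{3}$$
Terms whose indicator is zero are omitted. By Lemma 2, the sales record is enough to compute $X(b,b')$ for all such pairs.

### 4.3 Description of the Method

Fix an integer $M\ge1$ with $2^{M-1}\le\sqrt{nT}$. For $l=1,\dots,M$, two vectors in $\mathcal B$ belong to the same *cell of level $l$* if they have the same value of $\lfloor2^lb_j/c\rfloor$ for every $j$. The only cell of level 0 is $\mathcal B$. A cell of level $l$ has diameter at most $c2^{-l}$. For $l\ge1$, each cell $C$ of level $l$ lies in one cell $C^+$ of level $l-1$. Counting nondecreasing sequences shows that the number of cells of level $l$ is at most
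$$\binom{n-1+2^l}{2^l}\le n^{2^l}.$$

We form $\mathcal B^\circ$ by picking one vector from each cell of level $M$, and we work with distributions on $\mathcal B^\circ$. We let
$$\delta_l=c\,2^{1-l},\qquad\gamma_l=\frac{2^{l-1}}{\sqrt{nT}},\qquad\beta_l=\frac{4c}{\gamma_l}.$$
With the inner sums running over the cells of level $l$, we define
$$F(p)=\sum_{l=1}^M\beta_l\sum_Cp(C)\ln p(C),\qquad K(p',p)=\sum_{l=1}^M\beta_l\sum_Cp'(C)\ln\frac{p'(C)}{p(C)},$$
so that $K$ is the Bregman divergence of $F$.

**Algorithm 1**

**Step 1.** Let $p^1$ be the distribution on $\mathcal B^\circ$ that minimizes $F$. Set $k=1$.

**Step 2.** Draw $B^k$ from $p^k$, use it on flight $k$ and observe the sales record.

**Step 3.** For $l=1,\dots,M$, let $X_l^k$ be the estimate from (3) with $(p,\delta,\gamma)=(p^k,\delta_l,\gamma_l)$. For each cell $C$ of level $l$, set
$$\xi_l^k(C)=\sum_{b\in C}\sum_{b'\in C^+}p^k(b\mid C)\,p^k(b'\mid C^+)\,X_l^k(b,b').$$
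Let $g^k(b)$ be the sum of $\xi_l^k(C)$ over the cells of levels $1,\dots,M$ that contain $b$.

**Step 4.** Let $p^{k+1}$ be the distribution that maximizes $\langle p,g^k\rangle-K(p,p^k)$. If $k<T$, move to flight $k+1$ and return to Step 2.

The slope of $x\ln x$ at zero is $-\infty$, so every $p^k$ has full support on $\mathcal B^\circ$. By the chain rule for entropy, Steps 1 and 4 reduce to one pass of exponential weighting from the finest cells to the coarsest. Therefore, the number of arithmetic operations per flight is polynomial in $n$, $c$, $M$ and $|\mathcal B^\circ|$, where $|\mathcal B^\circ|\le\min\{n^{2^M},(c+1)^{n-1}\}$.

## 5 Regret Bound

We collect the properties of our estimates in Section 5.1 and bound the regret in Section 5.2.

### 5.1 Preliminaries

Our first lemma shows that the revenue is Lipschitz in the limits, with a constant that does not grow with $n$. Its first part is the familiar rank formula for a chain of cardinality constraints. We let $N_i(t)$ be the number of requests for classes above $i$ among the first $t$ requests in $\omega$.

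**Lemma 4** *The following hold for all $b,b'\in\mathcal B$. The first two parts also hold without the requirement that $b_n=b'_n=c$.*

*(a) Standard nesting accepts $\min_{0\le i\le n}\{b_i+N_i(t)\}$ of the first $t$ requests.*

*(b) We have $|R(b,\omega)-R(b',\omega)|\le2\|b-b'\|$.*

*(c) We have $|\Phi_i(b,t)-\Phi_i(b',t)|\le8\|b-b'\|$ for all $i$ and $t$.*

**Proof** The number of accepted requests is at most $b_i+N_i(t)$ for every $i$. If $i$ is the largest tight limit after $t$ requests, then no request above class $i$ has been rejected, so equality holds for this $i$. This proves (a).

Let $S_j(b)$ be the final sales to classes $1,\dots,j$. We claim that
$$S_j(b)=\max_t\Big[\min_{0\le i\le n}\{b_i+N_i(t)\}-N_j(t)\Big].$$
By (a), the expression in brackets is at most the sales to classes $1,\dots,j$ among the first $t$ requests. Now let $t$ be the time of the last sale to these classes, or zero if there is none. No request above class $j$ has been rejected by then, since such a rejection would have closed classes $1,\dots,j$ for good. Equality holds at this $t$, which proves the claim. It follows that $|S_j(b)-S_j(b')|\le\|b-b'\|$. Part (b) now follows from
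$$R(b,\omega)=r_nS_n(b)-\sum_{j<n}(r_{j+1}-r_j)S_j(b).$$

For (c), define $b^{(i)}$ by $b^{(i)}_j=[b_j-b_{i-1}]^+$ for $i=1,\dots,n+1$. This vector keeps buckets $i,\dots,n$ of $b$ and empties the others. If $\omega'$ consists of the first $t$ requests in $\omega_i$, then
$$\Phi_i(b,t)=R(b^{(i)},\omega')-R(b^{(i+1)},\omega').$$
Passing from $b$ to $b^{(i)}$ at most doubles distances, so (c) follows from (b). □

We next show that the estimates are optimistic for every pair, and that their bias and variance are small on average.

**Lemma 5** *Fix $\omega$, $p$, $\delta$ and $\gamma$, and let $B$ have distribution $p$.*

*(a) For any pair with $\|b-b'\|\le\delta$, we have $|X(b,b')|\le4c/\gamma$ and $\mathbb E\{X(b,b')\}\ge R(b,\omega)-R(b',\omega)$.*

*(b) Let $(b,b')$ be a random pair, independent of $B$, such that $\|b-b'\|\le\delta$ and both components have distribution $p$. Then*
$$\mathbb E\{X(b,b')\}\le32\,n\delta\gamma,\qquad\mathbb E\{X(b,b')^2\}\le64\,nc\delta\,\big(1+4\ln(1/\gamma)\big).$$

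**Proof** By Lemma 4(c) and $0\le\Phi_i(b,t)\le u_i(b)$, both $|\Phi_i(b,t)-\Phi_i(b',t)|$ and $|d_i(t)|$ are at most $a_i$. We also have $a_i\le8\delta$ and $\sum_ia_i\le2c$. The proof has two parts.

**Part 1.** We bound the means. Let $t_i$ be the first $t$ with $q_i(t)<\gamma$, or $\tau_i$ if there is none. This index depends only on $\omega$ and $p$. When we take the expectation over $B$, the sum in (3) telescopes and gives $\mathbb E\{X_i\}=d_i(t_i)$.

Suppose that the second case in the definition of $d_i(t_i)$ applies. Then either $t_i=\tau_i$, or bucket $i$ is already empty under both $b$ and $b'$. Either way, $d_i(t_i)=\Phi_i(b,\tau_i)-\Phi_i(b',\tau_i)$. If the first case applies, then $d_i(t_i)=a_i$ exceeds this difference by an amount in $[0,16\delta]$. By (2), we obtain the inequality for the mean in (a).

For the random pair in (b), the first case has probability at most $2\gamma$, and $\mathbb E\{R(b,\omega)-R(b',\omega)\}=0$. This gives the first bound in (b).

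**Part 2.** We bound the magnitudes. The $t$th term in (3) vanishes unless
$$B\in\mathcal A_i(t-1),\qquad q_i(t-1)\ge\gamma,\qquad\{b,b'\}\cap\mathcal A_i(t-1)\ne\emptyset.$$
These conditions hold on an initial segment $t=1,\dots,s$, possibly with $s=0$. Let $w_0=1$ and $w_t=1/q_i(t-1)$ for $t=1,\dots,s$. This sequence is nondecreasing, and $W_i=w_s$ is at most $1/\gamma$. Summation by parts gives
$$|X_i|=\Big|d_i(s)\,w_s-\sum_{t=1}^sd_i(t-1)(w_t-w_{t-1})\Big|\le2a_iW_i.$$
Hence, $|X(b,b')|\le4c/\gamma$. By the Cauchy–Schwarz inequality,
$$X(b,b')^2\le4\Big(\sum_ia_i\Big)\Big(\sum_ia_iW_i^2\Big)\le64\,c\delta\sum_iW_i^2.$$

Fix $z\ge1$ and let $t$ be the first index with $q_i(t)<1/z$. If there is no such index, then $W_i\le z$. Otherwise, $W_i>z$ requires both $B\in\mathcal A_i(t)$ and $\{b,b'\}\cap\mathcal A_i(t)\ne\emptyset$. In the setting of (b), these events are independent, so $\mathbb P\{W_i>z\}\le2/z^2$. Therefore,
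$$\mathbb E\{W_i^2\}\le1+\int_1^{1/\gamma}2z\cdot\frac2{z^2}\,dz=1+4\ln(1/\gamma).\qquad\square$$

### 5.2 Regret of Algorithm 1

We can now state the guarantee for standard nesting.

**Proposition 6** *For arbitrary demand paths, the regret (1) of Algorithm 1 is at most*
$$2^{1-M}cT+M\big(48+40\ln(nT)\big)\,c\sqrt{nT}.$$
*In particular, if $T\ge2$ and $M=\lceil\frac12\log_2T\rceil$, then the regret is $O(c\sqrt{nT}\log^2(nT))$.*

**Proof** By Lemma 4(b), restricting the maximum in (1) to $\mathcal B^\circ$ costs at most $2^{1-M}cT$. Fix $b^*\in\mathcal B^\circ$ and let $e$ be the point mass at $b^*$. We use $\mathbb E_k$ for the expectation conditional on the earlier flights and $\omega^k$. We proceed in three parts.

**Part 1.** We relate the regret to the directions $g^k$. Let $\bar R(C)$ be the mean of $R(\cdot,\omega^k)$ under $p^k(\cdot\mid C)$. Lemma 5(a) gives $\mathbb E_k\{\xi_l^k(C)\}\ge\bar R(C)-\bar R(C^+)$. Adding over the cells that contain $b^*$, we get
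$$\mathbb E_k\{g^k(b^*)\}\ge R(b^*,\omega^k)-\mathbb E_k\{R(B^k,\omega^k)\}.\tag{4}$$

Now draw a cell $C$ of level $l$ from $p^k$. Then, independently, draw $b$ from $p^k(\cdot\mid C)$ and $b'$ from $p^k(\cdot\mid C^+)$. Both vectors have distribution $p^k$, and $\|b-b'\|\le\delta_l$. We have $\delta_l\gamma_l=c/\sqrt{nT}$ and $1/\gamma_l\le\sqrt{nT}$. Thus, Lemma 5(b) and Jensen's inequality yield
$$\mathbb E_k\Big\{\sum_Cp^k(C)\,\xi_l^k(C)\Big\}\le32\,c\sqrt{n/T},\tag{5}$$
$$\frac1{\beta_l}\,\mathbb E_k\Big\{\sum_Cp^k(C)\,\xi_l^k(C)^2\Big\}\le16\,c\sqrt{n/T}\,\big(1+2\ln(nT)\big).\tag{6}$$
By (4) and (5), the regret against $b^*$ is at most
$$\mathbb E\Big\{\sum_{k=1}^T\langle e-p^k,g^k\rangle\Big\}+32Mc\sqrt{nT}.\tag{7}$$

**Part 2.** We bound one term of this sum. Since $p^{k+1}$ has full support, its optimality implies that $g^k-\nabla F(p^{k+1})+\nabla F(p^k)$ has equal components. Taking the inner product with $e-p^{k+1}$ and rearranging,
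$$\langle e-p^k,g^k\rangle=K(e,p^k)-K(e,p^{k+1})+\big[\langle p^{k+1}-p^k,g^k\rangle-K(p^{k+1},p^k)\big].$$
The expression in brackets is a sum over the levels. By the variational formula for relative entropy, the term for level $l$ is at most
$$\beta_l\ln\sum_Cp^k(C)\exp\big(\xi_l^k(C)/\beta_l\big)-\sum_Cp^k(C)\,\xi_l^k(C)\ \le\ \frac1{\beta_l}\sum_Cp^k(C)\,\xi_l^k(C)^2.$$
The last inequality uses $|\xi_l^k(C)|\le\beta_l$ from Lemma 5(a), together with $\exp(x)\le1+x+x^2$ for $|x|\le1$.

**Part 3.** We add over the flights. Since $p^1$ is an interior minimizer of $F$ and $F(e)=0$,
$$K(e,p^1)=-F(p^1)\le\sum_{l=1}^M\beta_l\,2^l\ln n=8Mc\sqrt{nT}\ln n.$$
By Part 2 and (6), the quantity in (7) is at most
$$Mc\sqrt{nT}\,\big(8\ln n+16+32\ln(nT)+32\big),$$
which proves the bound. □

Choosing $M=\lceil\log_2(2/\epsilon)\rceil$ for $\epsilon\in(0,1)$ gives $|\mathcal B^\circ|\le n^{4/\epsilon}$. Thus, for each fixed $\epsilon$ and $nT\ge4/\epsilon^2$, Algorithm 1 needs polynomially many operations and has regret $\epsilon cT+O(c\sqrt{nT}\log(nT))$.

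## 6 Theft Nesting

We now compare the revenue of a method with $\max_{b\in\mathcal B}\mathbb E\{\sum_k\tilde R(b,\omega^k)\}$. If the demand paths were observed, then exponential weighting over $\mathcal B$ would come within $c\sqrt{nT\ln(c+1)}$ of this benchmark; see Cesa-Bianchi and Lugosi (2006). We show that nothing similar is possible with censored data.

To make the result strong, we give the airline more freedom than in Section 3. A demand path is presented in *stages*, each consisting of requests for one class. A *general method* knows the class of each stage and offers it any number of the remaining seats. It then observes the sales and whether any request was turned away, as in the relaxed view of censorship of Kunnumkal and Topaloglu (2009). Its offers may be random and may depend on everything observed so far. Methods that use either nesting rule are special cases.

**Proposition 7** *Assume that $n\ge10$, $c\ge n^2/4$ and $T\le2^{n/8}/(5\sqrt n)$. Let $r_1=\dots=r_{n-1}=1/2$ and $r_n=1$. For every general method, there is a distribution of $\omega$ such that, on $T$ independent flights, the expected revenue of the method is at most*
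$$T\max_{b\in\mathcal B}\mathbb E\{\tilde R(b,\omega)\}-\frac{cT}{2n^{5/2}}.$$

**Proof** We first construct a family of distributions. We then exhibit good limits for each member and bound the revenue of the method.

**Part 1.** Let
$$m=\lfloor(n-2)/8\rfloor,\qquad g=\lceil m/2\rceil,\qquad c_0=n(m+g),\qquad\rho=\lfloor c/c_0\rfloor,\qquad e=c-\rho c_0.$$
We have $c_0\le2mn\le n^2/4$, so that $\rho\ge c/(2c_0)\ge2c/n^2$. Given bits $x_1,\dots,x_{n-2}$ and $Y$, the stages are as follows.

- First come $e$ requests for class $n$.
- For $j=1,\dots,n-2$ in turn, there are $\rho g$ requests for class $n$ and then $\rho(n+x_j)$ requests for class $j$.
- Next come $\rho g$ requests for class $n$ and then $c$ requests for class $n-1$.
- The last stage has $\rho Y$ requests for class $n$.

The class $n$ demand before the last stage is the constant $Q=e+\rho g(n-1)$.

The bits $x_j$ are independent and fair. For a set $H\subseteq\{1,\dots,n-2\}$ of size $m$, let $w=\sum_{j\in H}x_j$. Under the distribution $\mathbb P_H$, we set $Y=1$ if and only if $w+g$ is odd. Under the reference distribution $\mathbb P_0$, the bit $Y$ is fair and independent of the others.

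**Part 2.** Let $h_j=|H\cap\{1,\dots,j\}|$ and consider the limits
$$b_j=e+\rho\big(jg+h_jn+g\,\mathbf 1(j\in H)\big)\ \text{ for }1\le j\le n-2,\qquad b_{n-1}=c-\rho,\qquad b_n=c.$$
The first $n-2$ of these are nondecreasing and $b_{n-2}\le c-\rho g$, so $b\in\mathcal B$. Let $w_j$ be the sum of $x_i$ over $i\in H$ with $i\le j$. We claim that, under theft nesting, the total sales after the stage for class $j\le n-2$ are
$$e+\rho\big(jg+h_jn+\min\{w_j,g\}\big).\tag{8}$$

For $j=0$, this expression gives the sales after the first stage. Suppose that it is correct for some $j\le n-2$. The next $\rho g$ requests for class $n$ are all accepted, since they bring the total to at most $e+\rho(ng+mn)=c$. Now let $j<n-2$. If $j+1\notin H$, then the total is already at least $b_{j+1}$ and class $j+1$ gets no seats. If $j+1\in H$, then the total rises by $\rho(n+x_{j+1})$ or stops at $b_{j+1}$. In both cases, (8) holds for $j+1$.

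It follows that $\rho[g-w]^+$ seats remain when class $n-1$ arrives, and that $Z=\rho\,\mathbf 1(w<g)$ seats remain for the last stage. The revenue is
$$\frac{c+Q}2+\Big(Y-\frac12\Big)Z.\tag{9}$$
Under $\mathbb P_H$, the expectation of the second term is
$$\frac\rho{2^{m+1}}\sum_{i=0}^{g-1}(-1)^{g-1-i}\binom mi=\frac\rho{2^{m+1}}\binom{m-1}{g-1}\ge\frac\rho{4\sqrt{2m}}\ge\frac\rho{2\sqrt n}.\tag{10}$$
Here, we use that $\binom{m-1}{g-1}$ is a central binomial coefficient, which is at least $2^{m-1}/\sqrt{2m}$.

**Part 3.** We say that the method *inspects* class $j\le n-2$ if it offers this class at least $\rho n$ seats. If it offers fewer, then it sells all of them and turns someone away, whatever $x_j$ is. Each inspection sells at least $\rho n$ seats. Hence, the number of classes inspected on one flight is at most
$$\frac{c}{\rho n}\le\frac{2c_0}{n}\le4m\le\frac{n-2}2.$$
We may tell the method $x_j$ whenever it inspects class $j$, and tell it $Y$ at the end of the flight. This information determines all of its observations.

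A flight *covers* $H$ if every class in $H$ is inspected on it. Conditional on the earlier flights, the random choices of the method and the inspected bits, the other bits $x_j$ remain independent and fair. Thus, on a flight that does not cover $H$, the bit $Y$ is conditionally fair under $\mathbb P_H$. Up to the moment when $H$ is first covered, the observations therefore have the same law under $\mathbb P_H$ and $\mathbb P_0$. In particular, the probability that some flight covers $H$ is the same under both.

Under $\mathbb P_0$, the behavior of the method does not depend on $H$. A set with at most half of the $n-2$ classes contains a uniformly chosen $H$ with probability at most $2^{-m}$. Since $m\ge(n-9)/8$, there is a set $H$ with
$$\mathbb P_H\{\text{some flight covers }H\}\le T2^{-m}\le\frac1{2\sqrt n}.$$

Fix this $H$ and consider one flight. Let $Z$ be the smaller of $\rho$ and the number of seats offered to the last stage. At most $c-Z$ seats are sold earlier, so the revenue of the method is at most (9). The second term in (9) has conditional mean zero if the flight does not cover $H$, and it never exceeds $\rho/2$. Its expectation is therefore at most $\rho/(4\sqrt n)$. By (10), the method loses at least $\rho/(4\sqrt n)\ge c/(2n^{5/2})$ in expectation on every flight. □

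Taking $c=n^2$ and the largest permitted $T$ rules out every regret bound of the form $\mathrm{poly}(n,c)\,T^{1-\eta}$. The ties among the fares are not important. If we raise the first $n-1$ fares by increasing amounts below $1/(4n^{5/2})$, then at least half of the gap remains.

The only requests in this construction that arrive out of order are deterministic ones for the highest class. Under theft nesting, they push the total sales past the next limit. This allows the policy to skip a class while its remaining capacity still carries information about earlier demands.

## 7 Limitations under Standard Nesting

The two results in this section use ordered demand paths. Therefore, they apply to the model of Kunnumkal and Topaloglu (2009) with only the independence assumption removed. We defer the proofs to the appendix. The first result shows that Proposition 6 is tight up to its logarithmic factors.

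**Proposition 8** *Assume that $n\ge24$, $c\ge1$ and $T\ge n^9$, and use the fares in Proposition 7. For every method of the kind in Section 3, there is a distribution of ordered demand paths for which the regret (1) on independent flights is at least $c\sqrt{nT}/1000$.*

The second result concerns the running time.

**Proposition 9** *Maximizing the average of $R(b,\omega)$ over $b\in\mathcal B$ for a given list of ordered demand paths is strongly NP-hard. Unless $\mathrm{NP}=\mathrm{RP}$, no method that picks its limits from $\mathcal B$ and runs in time $\mathrm{poly}(n,c,T)$ has regret $\mathrm{poly}(n,c)\,T^{1-\eta}$ for a fixed $\eta>0$. This holds even if the method observes the demands.*

## 8 Conclusions

We showed that independence, stationarity and the order of arrivals are not needed to learn the best booking limits under standard nesting. The sales record alone gives a regret of order $c\sqrt{nT}$, up to logarithms. Under theft nesting, the same task can take exponentially many flights, although the two rules are identical in the classical model. Independence remains valuable for computation, since the best limits are NP-hard to find without it.

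Our results are worst-case statements, and we have not tested Algorithm 1 numerically. Two questions remain open. The first is which realistic forms of dependence allow a polynomial time method. The second is how far the positive result extends when rejected customers may buy a higher fare.

## A Appendix: Proof of Proposition 8

Consider an ordered path with $D_n=cY$ and $Y\in\{0,1\}$. By Lemma 4(a), the number of seats left for class $n$ is
$$Z(b)=\max_{0\le i\le n-1}\{c-b_i-D_{i+1}-\dots-D_{n-1}\}.$$
With the fares in Proposition 7, we have
$$R(b,\omega)=\frac c2+\Big(Y-\frac12\Big)Z(b).\tag{11}$$

**Part 1.** We define distributions $\mathbb P_0,\mathbb P_1,\dots,\mathbb P_{n-1}$. Let $\mu=\lfloor c/(2(n-1))\rfloor$ and $\Delta=n^{3/2}/(60\sqrt T)\le1/4$. A flight is of one of two types, each with probability $1/2$.

On a flight of the first type, $Y$ is fair and one class $i<n$ is chosen uniformly. The other classes below $n$ have no demand. If $Y=1$, then $D_i$ is $\lfloor c/2\rfloor$ or $\lceil c/2\rceil$ with equal probability. If $Y=0$, then $D_i$ is $0$ or $c$ with equal probability. Given $i$, the second term in (11) has mean
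$$\tfrac14\big(b_i/2-\min\{b_i,c/2\}\big)=-\tfrac18\min\{b_i,c-b_i\}.$$

On a flight of the second type, $v$ is uniform on $\{0,\dots,n-1\}$. We set $D_i=c$ for $i\le v$ and $D_i=\mu$ for $v<i<n$. In this case, $Z(b)$ equals
$$Z_v(b)=\max_{v\le i\le n-1}\{c-b_i-(n-1-i)\mu\}.$$
Under $\mathbb P_0$, the bit $Y$ is fair for every $v$. Under $\mathbb P_j$, its mean is $1/2+\Delta$ if $v=j-1$, is $1/2-\Delta$ if $v=j$, and is $1/2$ otherwise.

The expected revenue of $b$ under $\mathbb P_0$ is therefore
$$\frac c2-\frac1{16(n-1)}\sum_{i=1}^{n-1}\min\{b_i,c-b_i\},$$
whose maximum is $c/2$. Under $\mathbb P_j$, we add $\frac\Delta{2n}(Z_{j-1}(b)-Z_j(b))$, where $0\le Z_{j-1}(b)-Z_j(b)\le[u_j(b)-\mu]^+$.

We call bucket $j$ *large* if $u_j(b)>\mu$, and we call $b$ *split* if it has at least two large buckets. A split vector has $\min\{b_i,c-b_i\}\ge\mu+1$ for some $i$, so it loses at least $c/(32n^2)$ under $\mathbb P_0$. Under $\mathbb P_j$, putting all seats into bucket $j$ earns at least $c/2+\Delta c/(4n)$. On the other hand, any $b$ earns at most $c/2+\frac{\Delta c}{2n}\mathbf 1(u_j(b)>\mu)$.

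**Part 2.** We bound the information in one sales record. Suppose that $b$ is not split and the flight is of the second type. If no bucket below $n$ is large, then each class below $n$ buys exactly its own bucket, and the record is a function of $Y$.

Now suppose that bucket $i<n$ is large. The classes below $i$ again buy exactly their own buckets. If $v\ge i$, then so do classes $i,\dots,n-1$. If $v<i$, then all of these classes have demand $\mu$. Thus, the record is a function of $(\mathbf 1(v<i),Y)$. The law of this pair is the same under $\mathbb P_0$ and $\mathbb P_j$ unless $i=j$.

Let $n/4\le j\le3n/4$. We bound the relative entropy of the record under $\mathbb P_0$ with respect to $\mathbb P_j$. To do so, we reveal the type of the flight and use the chi-square bound. Flights of the first type contribute nothing, and on flights of the second type we have three cases.

- If $b$ is not split and bucket $j$ is not large, then the relative entropy is zero.
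- If $b$ is not split and bucket $j$ is large, then the four probabilities of $(\mathbf 1(v<j),Y)$ change by $\Delta/n$ and remain at least $1/16$. The relative entropy per flight is at most $32\Delta^2/n^2$.
- If $b$ is split, then we reveal $(v,Y)$. Four probabilities change by $\Delta/n$ and remain at least $1/(4n)$. The relative entropy per flight is at most $8\Delta^2/n$.

**Part 3.** Let $T_0$ count the flights on which $B^k$ is split. Let $T_j$ count the other flights on which bucket $j$ is large. If $\mathbb E_0\{T_0\}\ge T/n^2$, then the regret under $\mathbb P_0$ is at least $cT/(32n^4)\ge c\sqrt{nT}/32$, and we are done.

Otherwise, since $[n/4,3n/4]$ contains at least $n/3$ integers, one of them satisfies $\mathbb E_0\{T_j\}\le3T/n$. By the chain rule, the relative entropy between the laws of all observations is at most
$$\frac{32\Delta^2}{n^2}\cdot\frac{3T}n+\frac{8\Delta^2}n\cdot\frac T{n^2}=\frac{104}{3600}.$$
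By Pinsker's inequality, their total variation distance is at most $1/8$. Hence,
$$\mathbb E_j\{T_j+T_0\}\le\frac{3T}n+\frac T{n^2}+\frac T8\le\frac{3T}8.$$
By Part 1, the regret under $\mathbb P_j$ is at least
$$\frac{\Delta c}{4n}\Big(T-\frac{3T}4\Big)=\frac{c\sqrt{nT}}{960}.\qquad\square$$

## B Appendix: Proof of Proposition 9

We reduce from vertex cover. Take a graph with vertices $1,\dots,n-1$ and edge set $E$. Let $c=n$ and use the fares in Proposition 7. For a set of vertices $U$ and a bit $Y$, define the path $\omega(U,Y)$ by
$$D_j=1+\mathbf 1(j\in U)-\mathbf 1(j-1\in U)\ \text{ for }j<n,\qquad D_n=cY.$$
The cumulative demand through class $j<n$ is $j+\mathbf 1(j\in U)$. By (11), the revenue on this path is a constant plus $(Y-1/2)L_U(b)$, where
$$L_U(b)=\max_{0\le j\le n-1}\{j+\mathbf 1(j\in U)-b_j\}\ge0.$$

Our list has two copies of $\omega(f,1)$ for each edge $f$, one copy of $\omega(\{j\},0)$ for each vertex $j$, and $4|E|+1$ copies of $\omega(\emptyset,0)$. The total revenue is a constant plus $G(b)/2$, where
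$$G(b)=2\sum_{f\in E}L_f(b)-\sum_{j=1}^{n-1}L_{\{j\}}(b)-(4|E|+1)\,L_\emptyset(b).$$

**Case 1.** Assume that $L_\emptyset(b)\ge1$. Then $L_f(b)\le L_\emptyset(b)+1\le2L_\emptyset(b)$ for every edge $f$, so $G(b)<0$.

**Case 2.** Assume that $L_\emptyset(b)=0$, so that $b_j\ge j$ for all $j$. Let $V$ be the set of vertices with $b_j=j$. Then $L_U(b)=\mathbf 1(U\cap V\ne\emptyset)$. Thus, $G(b)$ is twice the number of edges that meet $V$, minus $|V|$. Every set $V$ arises in this way, from the limits $b_j=j+\mathbf 1(j\notin V)$ for $1\le j<n$.

Adding an endpoint of an uncovered edge to $V$ increases $G$. Therefore, the maximum of $G$ is $2|E|$ minus the size of a minimum vertex cover. All numbers in the construction are polynomially bounded, which proves the first statement.

For the second statement, let $\ell$ be the length of the list and run the method on independent uniform draws from it. Since $G$ is integer valued, every suboptimal $b$ loses at least $1/(2\ell)$ per flight in expectation. For some polynomially bounded $T$, the assumed regret is below $T/(4\ell)$. With probability at least $1/2$, one of $B^1,\dots,B^T$ is then optimal. Evaluating $G$ at these vectors decides vertex cover in randomized polynomial time with one-sided error. □
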